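\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.39in]{geometry}
\usepackage[colorlinks=true,linkcolor=brown,citecolor=teal]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Estimating the Kernel Quantum R\'enyi Divergence\\ without Operator Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To audit differential privacy in high dimensions, one needs a divergence that can be estimated at a dimension-free rate. The main theorem of Domingo-Enrich and Mroueh (2022) asserts such a rate for the regularized kernel R\'enyi divergence. We give a short, self-contained proof that reduces the estimation error to two averages in a Hilbert space and needs no operator Bernstein inequality. The explicit bound is false as originally printed. We prove it with three corrections, which preserve the rate and the confidence level, and we show that none of them can be omitted.
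\end{abstract}

\section{Introduction}

Differential privacy or DP \citep{dwork2006} requires a mechanism to have similar output distributions on adjacent datasets. An auditor who can only run the mechanism has to check this from samples, and classical divergences are hard to estimate when the output is high-dimensional. Building on \citet{bach2022}, \citet{dem2022} proposed to compare the kernel covariance operators of the two distributions through the \emph{regularized kernel R\'enyi divergence (RKRD)}. Their audits rest on their Theorem~3, an explicit $O(1/\sqrt n)$ error bound for the plug-in estimator. Their argument compares traces of $\alpha$-th powers and controls the empirical operators in spectral norm. For this it uses the operator Bernstein inequality of \citet{minsker2017}, which in turn relies on Lieb's concavity theorem.

We know of no other proof of this bound. The closest later result is by \citet{chazal2024}, who treat a regularized kernel Kullback--Leibler divergence, again through operator concentration. The auditing guarantees of \citet{sreekumar2025}, \citet{kim2026} and \citet{ribero2026} concern different estimators.

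In this work, we show that spectral-norm control is unnecessary. After one resolvent identity, the fluctuation of the second covariance operator is multiplied by a fixed weight. Its weighted Hilbert--Schmidt norm obeys the same variance bound that appears in the operator Bernstein inequality. Our contributions are the following:
\begin{itemize}[leftmargin=20pt,topsep=2pt,itemsep=0pt]
\item We prove the estimation theorem for all $\alpha\ge2$ and $\lambda>0$ (Section~\ref{sec:estimating}). The only probabilistic tool is Bernstein's inequality for vectors, whose one-paragraph proof we include. The effective rank disappears from the bound.
\item We show that the printed statement is false, so that what we prove is a corrected statement. A counterexample justifies each correction (Section~\ref{sec:estimating}).
\item We deduce a privacy test whose threshold involves no unknown quantity (Section~\ref{sec:auditing}).
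\end{itemize}

\section{Framework} \label{sec:framework}

We fix a continuous positive definite kernel $k$ on $\mathcal X\subseteq\R^d$ with $k(x,x)=1$. Its reproducing kernel Hilbert space $\mathcal H$ is separable, and its feature map satisfies $\|\phi(x)\|=1$. The covariance operator $\Sigma_p=\int\phi(x)\phi(x)^*\,dp(x)$ of a distribution $p$ is positive and has unit trace. Throughout, positive operators are bounded and self-adjoint, and
\[
\alpha\ge2,\qquad \lambda>0,\qquad s:=1-1/\alpha\in[1/2,1).
\]

\textbf{Schatten norms.} We write $\|X\|$ for the spectral norm and $\|X\|_\alpha=(\tr[|X|^\alpha])^{1/\alpha}$ for the Schatten norm. The Hilbert--Schmidt operators form a Hilbert space under $\|\cdot\|_2$. Besides the triangle inequality, we use the standard facts
\[
\|X\|\le\|X\|_\alpha\le\|X\|_2\le\|X\|_1,\qquad
\|UXV\|_\alpha\le\|U\|\|X\|_\alpha\|V\|,\qquad
\|TT^*\|_\alpha=\|T^*T\|_\alpha.
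\]

\textbf{The divergence as a norm.} For positive $A,B$ with $\tr[A]=1$, let
\[
D_{\alpha,\lambda}(A\|B)=\frac1{\alpha-1}\log\tr\Big[\Big((B+\lambda\Id)^{\frac{1-\alpha}{2\alpha}}A(B+\lambda\Id)^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha\Big].
\]
This is the quantum R\'enyi divergence \citep{muller2013,wilde2014} between $A$ and $B+\lambda\Id$. The RKRD between $p$ and $q$ is $D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)$. We work with
\begin{equation}\label{eq:F}
F(A,B):=\big\|(\Id+B/\lambda)^{-s/2}A(\Id+B/\lambda)^{-s/2}\big\|_\alpha
=\big\|A^{1/2}(\Id+B/\lambda)^{-s}A^{1/2}\big\|_\alpha,
\end{equation}
so that $D_{\alpha,\lambda}(A\|B)=\frac1s\log F(A,B)-\log\lambda$. All the operator theory we need is in the next proposition, proven in Appendix~\ref{sec:proofs_framework}.

\begin{proposition}[Perturbation bounds]\label{prop:perturbation}
Let $A,A',B$ be positive, with $\tr[A]=\tr[A']=1$.
\begin{enumerate}[label=(\roman*),leftmargin=25pt,topsep=2pt,itemsep=0pt]
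\item $F(A,B)\ge(1+\|B\|/\lambda)^{-s}\|A\|_\alpha$.
\item $|F(A',B)-F(A,B)|\le\|A'-A\|_2$.
\item There is a positive operator $W=W(A,B)$ with $\tr[W]\le1$ such that, for every positive $B'$,
\[
|F(A,B')-F(A,B)|\le\lambda^{-1}\sqrt{F(A,B')}\;\big\|(B'-B)W^{1/2}\big\|_2.
\]
\end{enumerate}
\end{proposition}

What matters in (iii) is that $W$ does not depend on $B'$. When $B'$ is an empirical version of $B$, the operator $(B'-B)W^{1/2}$ is therefore an average of independent vectors in a Hilbert space.

The ingredients have precedents. Deriving continuity of the divergence from a triangle inequality, as in (ii), is the approach of \citet{beigi2023} and \citet{bluhm2023}. Resolvent integrals are used for kernel entropies by \citet{bach2022} and \citet{chazal2024}. Letting a covariance fluctuation act on a fixed vector, so that vector concentration applies, is a classical device in kernel ridge regression \citep{smale2007}.

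\section{Estimating the divergence from samples} \label{sec:estimating}

Let $(x_i)_{i=1}^n$ and $(y_i)_{i=1}^n$ be two independent i.i.d.\ samples from $p$ and $q$, with empirical covariance operators $\hat\Sigma_p$ and $\hat\Sigma_q$. We abbreviate $D=D_{\alpha,\lambda}(\Sigma_p\|\Sigma_q)$ and $\hat D=D_{\alpha,\lambda}(\hat\Sigma_p\|\hat\Sigma_q)$. Given $\ell>0$, we set
\begin{equation}\label{eq:t}
t(v)=\frac{\frac\ell3+\sqrt{(\frac\ell3)^2+2n\ell v}}{n},\qquad
t_p=t(\|\Sigma_p-\Sigma_p^2\|),\qquad t_q=t(\|\Sigma_q-\Sigma_q^2\|).
\end{equation}

\textbf{The printed statement.} For $0<x_0<1$, Theorem~3 of \citet{dem2022} takes $\ell$ equal to $\ell_p:=\log\frac{14\,\tr[\Sigma_p-\Sigma_p^2]}{\|\Sigma_p-\Sigma_p^2\|x_0}$. It asserts that, with probability at least $1-x_0$,
\begin{equation}\label{eq:printed}
|\hat D-D|\le B_n:=\frac{(\|\Sigma_q\|+(1+\frac1\alpha)\lambda)^{\alpha-1}}{(\alpha-1)\tr[\Sigma_p^\alpha]}\Big(2\alpha\lambda^{1-\alpha}t_p+4(\alpha-1)\,t_p\Big).
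\end{equation}

\textbf{The corrected statement.} We prove the following in Appendix~\ref{sec:proofs_estimating}.

\begin{theorem}\label{thm:main}
Let $\alpha\ge2$, $\lambda>0$, $0<x_0<1$ and $\ell\ge\log(4/x_0)$. If $t_p\le\frac13\tr[\Sigma_p^\alpha]$, then with probability at least $1-x_0$,
\begin{equation}\label{eq:main}
|\hat D-D|\le B_n^*:=\frac{(\|\Sigma_q\|+(1+\frac1\alpha)\lambda)^{\alpha-1}}{(\alpha-1)\tr[\Sigma_p^\alpha]}\Big(2\alpha\lambda^{1-\alpha}t_p+4(\alpha-1)\lambda^{-\alpha}t_q\Big).
\end{equation}
With no condition on $t_p$, we have $|\hat D-D|\le\frac r2B_n^*$ with probability at least $1-x_0$, where $r=\max\{1,\|\Sigma_p\|_\alpha/\|\hat\Sigma_p\|_\alpha\}$.
\end{theorem}

The original choice $\ell=\ell_p$ is allowed, because $\ell_p\ge\log(14/x_0)$. So is the smaller value $\log(4/x_0)$, which contains no effective rank. Either way the error is $O(1/\sqrt n)$, and $d$ does not appear. The proof passes through the sharper bound \eqref{eq:sharp}, which stays bounded as $\alpha\to\infty$, whereas $B_n$ and $B_n^*$ grow exponentially.

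There are three corrections. The last term contains $t_q$ instead of $t_p$, it carries a factor $\lambda^{-\alpha}$, and the deterministic bound requires $t_p\le\frac13\tr[\Sigma_p^\alpha]$. This condition involves neither $q$ nor $\lambda$. It is automatic whenever $B_n\le1$ or $B_n^*\le1$, since both are at least $4t_p/\tr[\Sigma_p^\alpha]$. We do not need the condition $t_p\le\lambda/\alpha$, which is assumed in the course of the original proof. If $t_q\le\lambda^\alpha t_p$, then \eqref{eq:main} gives \eqref{eq:printed} exactly as printed.

The next proposition shows that no correction can be dropped. It is also proven in Appendix~\ref{sec:proofs_estimating}, and it plays no role in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Necessity of the corrections]\label{prop:counter}
Let $\alpha=2$ and $\ell=\max\{\ell_p,\ell_q\}$. The first assertion of Theorem~\ref{thm:main} becomes false after any one of the following changes:
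\begin{enumerate}[label=(\roman*),leftmargin=25pt,topsep=2pt,itemsep=0pt]
\item replacing $t_q$ by $t_p$;
\item deleting the factor $\lambda^{-\alpha}$, even if $t_p=t_q$;
\item relaxing the condition on $t_p$ to $t_p\le5\,\tr[\Sigma_p^\alpha]$, even if $t_p=t_q\le\lambda/\alpha$.
\end{enumerate}
The examples for (i) and (ii) contradict the printed statement for all large $n$.
\end{proposition}

The three items correspond to three steps of the original argument. There, the radius computed for $p$ is also used for $q$, a factor $\lambda^{-\alpha}$ is lost in bounding $(\lambda-t)^{1-\alpha}-\lambda^{1-\alpha}$, and a lower bound in terms of $\tr[\Sigma_p^\alpha]$ is also applied to the empirical trace.

\section{Auditing differential privacy with a computable threshold} \label{sec:auditing}

\textbf{A confidence interval.} An auditor cannot evaluate $B_n^*$, because it depends on $\Sigma_p$ and $\Sigma_q$. On the scale of $F$, the same proof gives an error bar that can be computed from the samples (see Appendix~\ref{sec:proofs_auditing}).

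\begin{proposition}\label{prop:audit}
Let $0<x_0<1$, $\ell=\log(4/x_0)$ and $\hat F=(\lambda e^{\hat D})^s$. For every $n\ge1$, with probability at least $1-x_0$,
\[
|\hat F-(\lambda e^{D})^s|\le E_n:=\sqrt2\,t(1/2)+\lambda^{-1}\hat F^{1/2}\,t(1/4).
\]
\end{proposition}

\textbf{The hypothesis test.} Rejecting when $\hat F>(\lambda e^\varepsilon)^s+E_n$ is thus a test of level $x_0$ for the hypothesis $D\le\varepsilon$. Let $p$ and $q$ be the output laws of a mechanism on adjacent datasets. Then $D\le\varepsilon$ holds for every $\lambda$ under $\varepsilon$-DP or $(\alpha,\varepsilon)$-R\'enyi DP, and for $\lambda=\delta e^{-\varepsilon}$ under $(\varepsilon,\delta)$-DP \citep[Propositions 4 and 9]{dem2022}. Hence the test audits all three notions. These implications are not used in any of our proofs.

\section{Conclusion}

We proved the corrected estimation theorem for the RKRD from the triangle inequality, a resolvent identity and Bernstein's inequality for vectors. The assumption $\alpha\ge2$ is what lets the Hilbert--Schmidt norm control the divergence. We have not addressed smaller orders, or the optimal dependence of the error on $\lambda$ and on the spectra of the covariance operators.

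\appendix

\section{Proofs of Section~\ref{sec:framework}} \label{sec:proofs_framework}

\textit{\textbf{Proof of Proposition~\ref{prop:perturbation}.}}
Let $M=\Id+B/\lambda$, so that $\|M^{s/2}\|^2=(1+\|B\|/\lambda)^s$ and $\|M^{-s/2}\|\le1$. Part (i) follows from $A=M^{s/2}(M^{-s/2}AM^{-s/2})M^{s/2}$. For (ii), the triangle inequality bounds the difference by $\|M^{-s/2}(A'-A)M^{-s/2}\|_\alpha\le\|A'-A\|_2$.

For (iii), let $\nu$ be the probability measure on $(0,1)$ with density proportional to $u^{s-1}(1-u)^{-s}$. The substitution $u\mapsto\frac{(1+x)u}{1+ux}$ in $\int d\nu=1$ gives Euler's formula
\[
(1+x)^{-s}=\int\frac{d\nu(u)}{1+ux},\qquad x\ge0.
\]
Let $R_u=(\Id+uB/\lambda)^{-1}$ and $W=\int R_uAR_u\,d\nu(u)$. Then $W$ is positive, and $\tr[W]\le1$ because $\|R_u\|\le1$. Define $M'$ and $R'_u$ in the same way from $B'$, and put $\Delta=B'-B$. Euler's formula and the resolvent identity $R_u-R'_u=\frac u\lambda R'_u\Delta R_u$ give
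\[
A^{1/2}\big(M^{-s}-(M')^{-s}\big)A^{1/2}=\frac1\lambda\int\big(uA^{1/2}R'_u\big)\big(\Delta R_uA^{1/2}\big)\,d\nu(u).
\]
Since $\frac u{1+ux}\le\frac1{1+x}\le(1+x)^{-s/2}$ for $x\ge0$, the operator $u(M')^{s/2}R'_u$ is a contraction. Hence
\[
\|uA^{1/2}R'_u\|\le\|A^{1/2}(M')^{-s/2}\|=\|A^{1/2}(M')^{-s}A^{1/2}\|^{1/2}\le\sqrt{F(A,B')}.
\]
Using the second form of \eqref{eq:F}, the triangle inequality and $\|\cdot\|_\alpha\le\|\cdot\|_2$, we get
\[
|F(A,B')-F(A,B)|\le\lambda^{-1}\sqrt{F(A,B')}\int\|\Delta R_uA^{1/2}\|_2\,d\nu(u).
\]
By Cauchy--Schwarz, the square of the integral is at most $\int\tr[\Delta R_uAR_u\Delta]\,d\nu(u)=\|\Delta W^{1/2}\|_2^2$.
\qed

\section{Proofs of Section~\ref{sec:estimating}} \label{sec:proofs_estimating}

\textit{\textbf{Proof of Theorem~\ref{thm:main}.}}
Like \citet{dem2022}, we change one argument at a time. Let
\[
F_0=F(\Sigma_p,\Sigma_q),\qquad F_1=F(\hat\Sigma_p,\Sigma_q),\qquad F_2=F(\hat\Sigma_p,\hat\Sigma_q).
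\]

\emph{Two averages.} For $\mu\in\{p,q\}$, the difference $\hat\Sigma_\mu-\Sigma_\mu$ is the average of $n$ independent copies of $Z_\mu=\phi(z)\phi(z)^*-\Sigma_\mu$, where $z\sim\mu$. Since $\phi(z)\phi(z)^*$ is a rank-one projection and $\Sigma_\mu$ is positive with unit trace,
\[
\E Z_\mu=0,\qquad\|Z_\mu\|\le1,\qquad\|Z_\mu\|_2^2\le2,\qquad\E Z_\mu^2=\Sigma_\mu-\Sigma_\mu^2.
\]
We apply Lemma~\ref{lem:bernstein} below twice, in the space of Hilbert--Schmidt operators. First, let $P=\|\Sigma_p\|_2^2$ and let $m$ be the largest eigenvalue of $\Sigma_p$, so that $m^2\le P\le m\le1$. The vector $\xi=\sqrt{P/2}\,Z_p$ satisfies $\|\xi\|_2\le1$ and
\[
\E\|\xi\|_2^2=\tfrac12P(1-P)\le\tfrac12m(1-m^2)\le m(1-m)\le\|\Sigma_p-\Sigma_p^2\|.
\]
Second, condition on $(x_i)_{i=1}^n$, which fixes $W=W(\hat\Sigma_p,\Sigma_q)$. The vector $\xi=Z_qW^{1/2}$ satisfies $\|\xi\|_2\le\|Z_q\|\|W^{1/2}\|_2\le1$ and
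\[
\E\|\xi\|_2^2=\tr[W(\Sigma_q-\Sigma_q^2)]\le\|\Sigma_q-\Sigma_q^2\|.
\]
Thus, outside an event of probability at most $4e^{-\ell}\le x_0$,
\begin{equation}\label{eq:event}
\|\hat\Sigma_p-\Sigma_p\|_2\le a:=\frac{\sqrt2\,t_p}{\|\Sigma_p\|_2},\qquad
\|(\hat\Sigma_q-\Sigma_q)W^{1/2}\|_2\le t_q.
\end{equation}

\emph{Taking logarithms.} Assume \eqref{eq:event}, and put $\kappa=1+\|\Sigma_q\|/\lambda$ and $\rho=r\kappa^s/\|\Sigma_p\|_\alpha\ge1$. The three parts of Proposition~\ref{prop:perturbation} give
\[
F_0,F_1\ge1/\rho,\qquad|F_1-F_0|\le a,\qquad|F_2-F_1|\le\sqrt{F_2}\;t_q/\lambda.
\]
For $x,y>0$ we have $|\log(x/y)|\le|x-y|/\sqrt{xy}$, which is the inequality $|z|\le2|\sinh(z/2)|$. Therefore
\begin{equation}\label{eq:sharp}
|\hat D-D|=\frac1s\Big|\log\frac{F_2}{F_0}\Big|
\le\frac1s\Big(\frac{|F_1-F_0|}{\sqrt{F_0F_1}}+\frac{|F_2-F_1|}{\sqrt{F_1F_2}}\Big)
\le\frac1s\Big(\rho\,a+\sqrt\rho\;\frac{t_q}\lambda\Big).
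\end{equation}

\emph{Comparing constants.} It remains to weaken \eqref{eq:sharp} to the stated form. As $\alpha\ge2$, we have $\tr[\Sigma_p^\alpha]\le\|\Sigma_p\|_\alpha\|\Sigma_p\|_2\le\|\Sigma_p\|_\alpha$. Bernoulli's inequality gives $(\kappa+\frac1\alpha)^\alpha\ge\kappa^\alpha+\kappa^{\alpha-1}\ge2\kappa$, and raising this to the power $s$ gives $(\kappa+\frac1\alpha)^{\alpha-1}\ge\sqrt2\,\kappa^s$. Together with $\sqrt\rho\le\rho$ and $s\ge\frac12$, these yield
\[
|\hat D-D|\le\frac{r\kappa^s}{s\,\tr[\Sigma_p^\alpha]}\Big(\sqrt2\,t_p+\frac{t_q}\lambda\Big)
\le\frac r2\cdot\frac{(\kappa+\frac1\alpha)^{\alpha-1}}{\tr[\Sigma_p^\alpha]}\Big(\frac{2t_p}s+\frac{4t_q}\lambda\Big)=\frac r2B_n^*.
\]
Finally, if $t_p\le\frac13\tr[\Sigma_p^\alpha]$, then $\|\hat\Sigma_p-\Sigma_p\|_\alpha\le a\le\frac{\sqrt2}3\|\Sigma_p\|_\alpha<\frac12\|\Sigma_p\|_\alpha$, so $r\le2$.
\qed

\medskip
The following lemma is classical \citep{pinelis1985}. The proof is that of \citet[Theorem~3.2]{pinelis1994}, specialized to Hilbert spaces.

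\begin{lemma}[Bernstein inequality for vectors]\label{lem:bernstein}
Let $\xi_1,\dots,\xi_n$ be independent copies of a centered random vector $\xi$ in a real separable Hilbert space, with $\|\xi\|\le1$ and $\E\|\xi\|^2\le v$. Then $\Pr\big(\|\frac1n\sum_i\xi_i\|>t(v)\big)\le2e^{-\ell}$, with $t(v)$ as in \eqref{eq:t}.
\end{lemma}

\begin{proof}
We may assume $v>0$. Fix a vector $h$, and let $f(\tau)=\|h+\tau\xi\|$ and $g=\cosh f$. The function $g$ is smooth, being an entire function of $f^2$. Where $f>0$, we have $f''\ge0$ and $(f')^2+ff''=\|\xi\|^2$. Since $\sinh f\le f\cosh f$, for $\tau\ge0$ we get
\[
g''=(f')^2\cosh f+f''\sinh f\le\|\xi\|^2\cosh f\le\|\xi\|^2e^\tau\cosh\|h\|,
\]
and the bound extends to the zeros of $f$ by continuity. As $g'(0)$ is linear in $\xi$, it has mean zero. For $0<\theta<3$, Taylor's formula and $j!\ge2\cdot3^{j-2}$ ($j\geq 2$) then give
\[
\frac{\E\cosh\|h+\theta\xi\|}{\cosh\|h\|}\le1+v(e^\theta-1-\theta)\le\exp\Big(\frac{v\theta^2}{2(1-\theta/3)}\Big).
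\]
Take $t=t(v)$ and $\theta=t/(v+t/3)$. The last exponent equals $\theta t/2$, and $n\theta t=2\ell$ by \eqref{eq:t}. Adding the vectors one at a time, we obtain $\E\cosh(\theta\|\sum_i\xi_i\|)\le e^{\ell}$. Markov's inequality bounds the probability by $e^\ell/\cosh(2\ell)\le2e^{-\ell}$.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition~\ref{prop:counter}.}}
We use the kernel $k(x,y)=\max\{1-|x-y|,0\}$ on $\R$ and distributions supported on the integers. Distinct integers have orthonormal features, so all covariance operators are diagonal and
\[
D=\log\sum_j\frac{p_j^2}{q_j+\lambda}.
\]
The same formula with empirical frequencies gives $\hat D$.

For (i) and (ii), take $x_0=\frac12$, $p=(1-\beta)\delta_1+\beta\delta_2$, and $q$ uniform on $\{1,\dots,N\}$ with $N\ge2$. Then $\ell=\log(28N)$. Keep $\beta,N,\lambda$ fixed and let $n\to\infty$, so that the condition on $t_p$ eventually holds. By the central limit theorem and the delta method, $\sqrt n(\hat D-D)$ converges in law to $\mathcal N(0,\sigma^2)$. The two samples contribute additively to $\sigma^2$. Keeping only the contribution of the second one,
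\[
\sigma^2\ge\mathrm{Var}_{j\sim q}\Big(\frac{\partial D}{\partial q_j}\Big)
=\frac1{(1/N+\lambda)^2}\Big(\frac{w_1^2+w_2^2}N-\frac1{N^2}\Big),\qquad w_j=\frac{p_j^2}{p_1^2+p_2^2}.
\]
Let $c=\lim_n\sqrt nB_n$, where $B_n$ is computed with the present $\ell\ge\ell_p$, which can only enlarge it. If $c<\sigma/2$, then the probability of \eqref{eq:printed} has a limit below $\Pr(|\mathcal N(0,1)|\le\frac12)<1-x_0$.

(i) Take $N=2$ and $\lambda=1$. The modified bound is $B_n$, and $c=16\sqrt{2\ell\beta(1-\beta)}/\tr[\Sigma_p^2]$. As $\beta\to0$, we have $c\to0$, while the lower bound on $\sigma^2$ tends to $1/9$. So $c<\sigma/2$ for small $\beta>0$.

(ii) Take $\beta=\lambda=1/N$. Then $t_p=t_q$, the modified bound is again $B_n$, and $c=10(1+\frac1N)\sqrt{2\ell\beta(1-\beta)}/\tr[\Sigma_p^2]$. As $N\to\infty$, we have $c\to0$, while $\sigma^2\ge(1-o(1))N/4$. So $c<\sigma/2$ for large $N$.

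(iii) Take $\lambda=3$, $x_0=3^{-n}$, $q$ uniform on $\{-1,-2\}$, and $p=\frac12\delta_0+\frac1{2N}\sum_{j=1}^N\delta_j$. The probability that $x_1,\dots,x_n$ are distinct and nonzero tends to $2^{-n}$ as $N\to\infty$, so we can choose $N=N(n)$ for which it exceeds $x_0$. On this event $\hat D=\log\frac1{3n}$, whereas $D\ge\log\frac1{12}$. The error is then at least $\log(n/4)$. On the other hand, $\|\Sigma_p-\Sigma_p^2\|=\|\Sigma_q-\Sigma_q^2\|=\frac14$, so $\ell/n\to\log3$ and
\[
t_p=t_q\longrightarrow\tfrac13\log3+\sqrt{\tfrac19(\log3)^2+\tfrac12\log3}<1.2.
\]
Since $\tr[\Sigma_p^2]\ge\frac14$, both conditions in (iii) hold for large $n$, and $B_n^*$ stays bounded. Hence, for large $n$, \eqref{eq:main} fails with probability greater than $x_0$.
\qed

\section{Proofs of Section~\ref{sec:auditing}} \label{sec:proofs_auditing}

\textit{\textbf{Proof of Proposition~\ref{prop:audit}.}}
In the notation of the proof of Theorem~\ref{thm:main}, $\hat F=F_2$ and $(\lambda e^D)^s=F_0$. Apply Lemma~\ref{lem:bernstein} to $Z_p/\sqrt2$ with $v=\frac12$ and, conditionally on $(x_i)_{i=1}^n$, to $Z_qW^{1/2}$ with $v=\frac14\ge\|\Sigma_q-\Sigma_q^2\|$. By Proposition~\ref{prop:perturbation}, with probability at least $1-x_0$ we have both $|F_1-F_0|\le\sqrt2\,t(1/2)$ and $|F_2-F_1|\le\lambda^{-1}\sqrt{F_2}\,t(1/4)$. The two bounds add up to $E_n$.
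\qed

\end{document}
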